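# Exceptional Levels in Wavelet Estimation of Conditional Quantiles for Continuous Time Functional Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study conditional quantiles of a response in $[0,1]$ given a functional covariate, observed along a stationary ergodic process on $[0,T]$. Each section $x\mapsto F(y\mid x)$ of the conditional distribution function lies in a ball of $B^{\theta/2}_\infty\cap W^{2(1-\theta)}$. The conditional density is bounded above and below, and $F(\cdot\mid x)$ is Hölder of order $\gamma\ge1$. It has been claimed that the quantiles inherit the squared error rate $(\ln T/T)^\theta$ of the sections. We show that the minimax exponent at a fixed level is only $2\gamma\theta/(2\gamma+1-\theta)$. For each process, however, our estimator attains the exponent $\theta$ outside a set of levels of Hausdorff dimension at most $1-\theta$, and no estimator guarantees a smaller dimension. We also find the sharp dimension for every intermediate exponent. The upper bounds hold in any orthonormal basis, for known $\gamma$. They require that the density of the covariate given the past be bounded below, and that the response depend on the past only through the covariate. The lower bounds hold in bases with a localization property, including Daubechies wavelets on the interval and a basis on the Hilbert cube. In the latter, the fixed-level rate is exact, logarithm included.

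**Keywords:** conditional quantile; minimax lower bound; weak Besov space; Hausdorff dimension; ergodicity; martingale differences

**MSC:** 62G08; 62G20; 62C20; 62M09; 28A78

## 1. Introduction and Motivations

Goh [1] constructed wavelet bases for Hilbert spaces of functions on general metric spaces. Chesneau, Kachour and Maillot [2] applied them to independent functional data. Using the maxiset theory of [3], they obtained the rate $(\ln n/n)^\theta$ for hard thresholding on the intersection of a Besov space and a weak Besov space. Didi and Bouzebda [4] treat ergodic processes in continuous time. In their Section 5.1, each section $F(y\mid\cdot)$ is estimated by thresholding. In Section 5.2, this estimator is inverted, and the same rate is asserted for the conditional quantile $q_\alpha$.

Minimax results for quantile regression usually impose smoothness on $q_\alpha$ itself; see [5] for Hölder classes and [6,7] for Besov classes. Inversion is a standard method for functional data [8], and it is analyzed under conditions that control $F$ at every pair $(x,y)$ near the quantile. Minimax rates for $F$ under integrated loss are studied in [9]. The situation in [4] is different, because a weak Besov condition allows a section to be rough on a small set of covariates. That set may move with $y$ and follow the graph of $q_\alpha$. We know of no minimax result for quantiles under such a condition, nor of any result on the dimension of the set of levels at which a rate fails.

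Our results are expressed through the exponent
$$
\theta(d)=\frac{2\gamma\theta}{2\gamma+(1-\theta-d)_+},\qquad 0\le d\le1. \tag{1}
$$
In the model of Section 3, and for bases with the localization property (E.3) below, we prove the following.

1. If the error is averaged over levels against a $d$-regular measure, the minimax exponent is $\theta(d)$. A single level corresponds to $d=0$. Since $\theta(0)<\theta$ for every $\gamma$, the quantile bound of [4] fails for every estimator.
2. For an individual process, the levels at which our estimator has exponent below $\theta$ form a set of dimension at most $1-\theta$. For every estimator, some process reaches this dimension.

We also show that, on the Hilbert cube, the estimator of [4] misses even the exponent $\theta(0)$.

The proofs borrow several ideas: complexity regularization [10], interpolating multiscale expansions [11], the distance-based form of Fano's inequality [12], and superposition of perturbations to obtain a lower bound for a single distribution [13]. The loss of exponent is analogous to the loss of smoothness in trace theorems on fractal sets [14]. Bounding an exceptional set by testing against fractal measures is a familiar method in harmonic analysis; see [15].

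Section 2 introduces the bases and function classes. Section 3 gives the estimator and its upper bounds, and Section 4 gives the lower bounds and the dimension theorem. Sections 5 and 6 contain applications and remarks. The proofs are in Section 7.

## 2. Multiresolution Analysis

Let $\nu$ be a finite measure on a complete separable metric space $S$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. Statements about $x\in S$ are understood $\nu$-almost everywhere. Let $H\subset L^2(\nu)$ be a closed subspace with an orthonormal basis made of finitely many scaling functions, which span $H_0$, and wavelets $\psi_1,\psi_2,\dots$, listed level by level.

Our upper bounds need nothing more. In particular, they do not use conditions (E.1) and (E.2) of [4]. The lower bounds use one of the following conditions.

**(E.3)** The measure $\nu$ is a probability. There are $U:S\to[0,1]$ with $1,U\in H_0$, and $A\ge1$, such that the following holds for $L=1$. For every dyadic interval $I\subset[0,1)$, of length $1/M$ say, there are $L$ distinct wavelets $\psi_i$ satisfying
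$$
\psi_i=0\ \text{ off }\{U\in I\},\qquad |\psi_i|\le A\sqrt M,\qquad i\le AML\ln(2ML).
$$

**(E.4)** The same holds for every integer $L\ge1$, with one constant $A$.

**Example 1.** The boundary-corrected Daubechies wavelets on $[0,1]$ with at least two vanishing moments [16] satisfy (E.3) with $U(x)=x$. Indeed, the coarse space contains the affine functions, and each dyadic interval contains the support of a wavelet that is a bounded number of levels finer.

**Example 2.** Let $S$ be a Hilbert cube with independent coordinates $U$, uniform on $[0,1]$, and $\xi_{m,l}$ for $m\ge0$, $l\ge1$, uniform on $[-1,1]$. Put $H_0=\operatorname{span}\{1,U\}$ and take the wavelets
$$
\sqrt{3\cdot2^m}\;\mathbf 1_I(U)\,\xi_{m,l},\qquad I\text{ dyadic},\ |I|=2^{-m}.
$$
Let $H$ be the closed span of all these functions. List the groups $(m,l)$ consecutively, by increasing $2^ml$. At most $N\log_2(2N)$ wavelets have $2^ml\le N$, so (E.4) holds with $A=2$. A wavelet in the group $(m,l)$ has index at least $2^ml$. Hence $\psi_i^2\le3i$ and $\sum_{i\le N}\psi_i^2\le6N$.

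This basis fits the framework of [4], with levels $\{2^k\le i<2^{k+1}\}$. Adjoin to $S$ one isolated $\nu$-null point for each basis function, at which that function equals one and the others vanish. With these nodes, Goh's matrices are identities and his construction returns the given basis. Conditions (A.1), (E.1) and (E.2) of [4] then hold.

### Besov Space

**Definition 1.** For $0<\theta<1$ and $u\in H$ with $\beta_i=\langle u,\psi_i\rangle$, set
$$
[u]_\theta=\max\Big\{\sup_{N\ge1}N^\theta\sum_{i\ge N}\beta_i^2,\ \ \sup_{\lambda>0}\lambda^{2(1-\theta)}\#\{i:|\beta_i|\ge\lambda\}\Big\}.
$$

When level $k$ has size of order $2^k$, as in both examples, $[u]_\theta<\infty$ means exactly that $u\in B^{\theta/2}_\infty(H)\cap W^{2(1-\theta)}(H)$ in the sense of [2,4]. The quantity $[\cdot]_\theta$ vanishes on $H_0$. It is countably subadditive over functions that involve disjoint sets of wavelets.

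## 3. The Conditional Quantile Estimation

Let $(X_t,Y_t)_{t\ge0}$ be a measurable, strictly stationary and ergodic process in $S\times[0,1]$. Write $F(y\mid x)=\mathbb P(Y_0\le y\mid X_0=x)$. Fix $\delta>0$, and let $\mathcal F_t$ be the $\sigma$-field generated by the observations before time $t$. We assume the following.

**(F.1)** $X_0$ has a density $f\le C_f$ with respect to $\nu$.

**(C.2)** Given $\mathcal F_{t-\delta}$, the variable $X_t$ has a density bounded below by $c_f>0$.

**(C.3)** $\mathbb P(Y_t\le y\mid\mathcal F_{t-\delta},X_t)=F(y\mid X_t)$.

**(Q.1)** $F(\cdot\mid x)$ has a density on $[0,1]$ with values in $[c_g,C_g]$, where $0<c_g<1<C_g$. If $\gamma>1$, then also, with $k=\lceil\gamma\rceil-1$,
$$
|\partial_y^kF(y\mid x)-\partial_y^kF(y'\mid x)|\le\Lambda|y-y'|^{\gamma-k}.
$$

**(Q.2)** For every $y$, we have $F(y\mid\cdot)\in H$ and $[F(y\mid\cdot)]_\theta\le R$.

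Here $\gamma\ge1$, $\Lambda>0$, $R>0$ and $c_f\le1\le C_f$ are fixed. Let $\mathcal P$ be the class of all such processes. For $0<\alpha<1$, the quantile $q_\alpha(x)$ is the solution of $F(q_\alpha(x)\mid x)=\alpha$. Estimators $\widehat q_{T,\alpha}(x)$ are jointly measurable in $\alpha$, $x$ and the data on $[0,T]$. We write
$$
\mathrm{MISE}_T(\alpha)=\mathbb E\|\widehat q_{T,\alpha}-q_\alpha\|^2 .
$$

**Comments on hypotheses.** Condition (C.2) strengthens (C.0) and (M.2) of [4]. Condition (C.3) makes the regression errors martingale differences. No mixing coefficient or speed in the ergodic theorem is involved, and $f$ may be unknown.

### Conditional Quantile Estimator

Put $p=\lceil\gamma\rceil$ and $\mathcal Z_j=\{a/(p2^j):a=0,\dots,p2^j\}$. Let $P_j$ be Lagrange interpolation of degree $p$ at these nodes on each dyadic interval of length $2^{-j}$, and let $P_{-1}=0$. Then $P_jG=\sum_{z\in\mathcal Z_j}G(z)\ell_{j,z}$. The functions $\ell_{j,z}$ are continuous, uniformly bounded, and supported within distance $2^{-j}$ of $z$. Since $P_jP_{j-1}=P_{j-1}$,
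$$
F(y\mid x)=\sum_{j\ge0}\sum_{z\in\mathcal Z_j}D_{j,z}(x)\ell_{j,z}(y),\qquad D_{j,z}(x)=F(z\mid x)-\big(P_{j-1}F(\cdot\mid x)\big)(z).
$$
Taylor's formula gives $|D_{j,z}|\le B_02^{-j\gamma}$, where $B_0$ depends only on $\gamma,\Lambda,C_g$.

Let $W_{j,z}(Y)$ be the value of $G(z)-P_{j-1}G(z)$ for $G=\mathbf 1\{Y\le\cdot\}$. These variables are uniformly bounded. For $j\ge1$, $W_{j,z}(Y)$ vanishes unless $Y$ lies in a fixed interval of length $2^{1-j}$, because interpolation reproduces constants. Therefore
$$
\mathbb E[W_{j,z}(Y_t)\mid\mathcal F_{t-\delta},X_t]=D_{j,z}(X_t),\qquad \mathbb E[W_{j,z}(Y_t)^2\mid\mathcal F_{t-\delta},X_t]\le C2^{-j}. \tag{2}
$$

Let $n$ be the largest power of two not exceeding $T/(2\delta)$, and put $t_i=2\delta i$. Let $e_1,e_2,\dots$ be the scaling functions followed by the wavelets. For $v\in(n^{-2}\mathbb Z\cap[-n,n])^{n^2}$, let $|v|_0$ be the number of nonzero entries. Let $u_v$ be the function $\sum_iv_ie_i$ clipped to $[-B_02^{-j\gamma},B_02^{-j\gamma}]$. For $2^j\le n$, set $\widehat D_{j,z}=u_{\widehat v}$, where $\widehat v$ minimizes
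$$
\sum_{i=1}^n\big(W_{j,z}(Y_{t_i})-u_v(X_{t_i})\big)^2+\kappa_0\,2^{-j}|v|_0\ln n. \tag{3}
$$
The constant $\kappa_0$ is large and depends only on $\gamma,\Lambda,C_g$. For $2^j>n$, set $\widehat D_{j,z}=0$. Finally, with the convention $\inf\emptyset=1$, define
$$
\widehat F(y\mid x)=\sum_{j,z}\widehat D_{j,z}(x)\ell_{j,z}(y),\qquad \widehat q_{T,\alpha}(x)=\inf\{y\in[0,1]:\widehat F(y\mid x)\ge\alpha\}. \tag{4}
$$

### Comments on the Method of Estimation

We select wavelet coefficients of differences of neighboring sections. These differences have small variance, so the effective threshold in (3) is of order $(2^{-j}\ln n/n)^{1/2}$. Clipping keeps the effect of an error local when $\widehat F$ is inverted. The estimator does not use $\theta$, $R$, $f$, or the measure $\mu$ below.

**Theorem 1.** *In any orthonormal basis, the estimator (4) satisfies, uniformly over $\mathcal P$ and for large $T$,*
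$$
\sup_y\mathbb E\|\widehat F(y\mid\cdot)-F(y\mid\cdot)\|^2\le C\Big(\frac{\ln T}T\Big)^\theta. \tag{5}
$$
*Let $0\le d\le1$, and let $\mu$ be a probability on $(0,1)$ with $\mu(I)\le C_\mu|I|^d$ for all intervals $I$ of positive length. If $d\ne1-\theta$, then*
$$
\int\mathrm{MISE}_T(\alpha)\,\mu(d\alpha)\le C\Big(\frac{\ln T}T\Big)^{\theta(d)}. \tag{6}
$$
*If $d=1-\theta$, then (6) holds with an additional factor $(\ln T)^2$.*

## 4. The Lower Bounds and the Exceptional Levels

The lower bounds use only very weak dependence. Let $F$ satisfy (Q.1) and (Q.2). Take independent pairs $(X'_k,Y'_k)$ with $X'_k\sim\nu$ and conditional distribution function $F$, and an independent $V$ uniform on $[0,1)$. Put
$$
(X_t,Y_t)=(X'_k,Y'_k),\qquad k=\lfloor t/\delta+V\rfloor. \tag{7}
$$
This is a suspension of a Bernoulli shift, so it is stationary and ergodic. The pair $(X_t,Y_t)$ is independent of $\mathcal F_{t-\delta}$. The class $\mathcal P_0$ of these processes is therefore contained in $\mathcal P$. Its members also satisfy (C.0), (C.1), (M.1) and (M.2) of [4], with $f\equiv1$.

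A probability $\mu$ is called *$d$-regular* if its support $K$ is a compact subset of $(0,1)$ and $\mu([\alpha-w,\alpha+w])\asymp w^d$ uniformly for $\alpha\in K$ and $0<w\le1$. A point mass is $0$-regular. Self-similar Cantor measures give examples for every $0<d<1$ [17].

**Theorem 2.** *Let $\mu$ be $d$-regular. Under (E.4), for large $T$,*
$$
\inf_{\widehat q}\sup_{\mathcal P_0}\int\mathrm{MISE}_T(\alpha)\,\mu(d\alpha)\ge c\Big(\frac{\ln T}T\Big)^{\theta(d)}.
$$
*Under (E.3), the lower bound $cT^{-\theta(d)}$ holds.*

Under (E.4), Theorems 1 and 2 determine the minimax risk up to constants for every $d\neq1-\theta$. In particular, for each fixed $\alpha$,
$$
\inf_{\widehat q}\sup_{\mathcal P}\mathrm{MISE}_T(\alpha)\asymp\Big(\frac{\ln T}T\Big)^{\frac{2\gamma\theta}{2\gamma+1-\theta}} .
$$

We next fix the process and ask how many levels can be slow. For an estimator and a process, define the exponent at level $\alpha$ by
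$$
\chi(\alpha)=\liminf_{T\to\infty}\frac{-\ln\mathrm{MISE}_T(\alpha)}{\ln T}.
$$
For $\theta(0)\le\eta<\theta$, the solution of $\theta(d)=\eta$ is
$$
d(\eta)=1-\theta-2\gamma\,\frac{\theta-\eta}{\eta}.
$$
We write $\dim$ for Hausdorff dimension.

**Theorem 3.**

*(i) For any orthonormal basis and any process in $\mathcal P$, the estimator (4) has $\chi(\alpha)\ge\theta(0)$ for all $\alpha$, and*
$$
\dim\{\chi\le\eta\}\le d(\eta)\quad\text{for }\theta(0)\le\eta<\theta,\qquad \dim\{\chi<\theta\}\le1-\theta.
$$

*(ii) Assume (E.3), and let $\mathcal Q\subset(0,1)$ be countable and nonempty. For every estimator there is a single process in $\mathcal P_0$ such that $\chi\le\theta(0)$ on $\mathcal Q$ and*
$$
\dim\{\chi\le\eta\}\ge d(\eta)\quad\text{for all }\theta(0)\le\eta<\theta,\qquad \dim\{\chi<\theta\}\ge1-\theta.
$$

**Remark 1.** The dimension $1-\theta$ does not depend on $\gamma$. More smoothness in $y$ reduces the loss at the exceptional levels, but it does not reduce the largest possible dimension of the exceptional set.

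## 5. Applications

### 5.1. Inversion of the Hard Thresholding Estimator

Take Example 2, $\gamma=2$ and $\mathcal Q=\mathbb Q\cap(0,1)$. The conditional densities are then uniformly Lipschitz and bounded below, as required in [4, Section 5.2]. By Theorem 3(ii), the quantile bound stated there fails for one fixed process, at all rational levels simultaneously. The argument in [4] controls the quantile error by a supremum over $y$, whereas the bound for the sections concerns each fixed $y$.

The estimator of [4] is in fact slower than the minimax rate. When $f\equiv1$, it uses the coefficients
$$
\widehat\beta_i(y)=\frac1T\int_0^T\mathbf 1\{Y_t\le y\}\psi_i(X_t)\,dt
$$
on the levels of size at most $T/(\ln T)^2$. It keeps those of modulus at least $\kappa\sqrt{\ln T/T}$, adds the estimated component in $H_0$, and inverts in $y$.

**Proposition 1.** *In Example 2, fix $\alpha$ and $\kappa\ge\sqrt{160\delta}$. For large $T$, this estimator satisfies*
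$$
\sup_{\mathcal P_0}\mathrm{MISE}_T(\alpha)\ge c\Big(\frac{\ln T}T\Big)^{\frac{2\gamma\theta}{2\gamma+1}} .
$$

For instance, let $\theta=1/2$ and $\gamma=2$. The asserted exponent is $1/2$, the minimax exponent is $4/9$, and the estimator of [4] has worst-case exponent at most $2/5$.

### 5.2. The Expected Shortfall

Put $s_\alpha(x)=(1-\alpha)^{-1}\int_\alpha^1q_a(x)\,da$, and define $\widehat s_\alpha$ in the same way from (4). Apply the Cauchy–Schwarz inequality and then (6) with Lebesgue measure. For every $\alpha$, uniformly over $\mathcal P$,
$$
\mathbb E\|\widehat s_\alpha-s_\alpha\|^2\le\frac C{1-\alpha}\Big(\frac{\ln T}T\Big)^\theta .
$$
The conditional expected shortfall therefore has no exceptional levels. Under (E.3), its minimax risk is polynomially smaller than that of the quantile at the same level.

## 6. Concluding Remarks

In our model, the exponent of the sections passes to the quantiles outside a set of levels of dimension $1-\theta$, and under (E.3) this cannot be improved. Our bounds leave a logarithmic gap at the critical dimension $d=1-\theta$, and also for bases satisfying only (E.3). The estimator requires $\gamma,\Lambda,C_g$, and (3) is a combinatorial minimization. We have not addressed adaptation to $\gamma$ or efficient computation.

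## 7. Proofs

The constants $c,C$ may depend on the basis, the parameters of $\mathcal P$, and $\mu$. They do not depend on $T$ or on the process. The upper bounds rest on two lemmas.

**Lemma 1.** *For large $n$, all $j$ with $2^j\le n$, and all $z\in\mathcal Z_j$,*
$$
\mathbb E\|\widehat D_{j,z}-D_{j,z}\|^2\le C\big(2^{-j}\ln n/n\big)^\theta .
$$

**Lemma 2.** *There is a constant $\Gamma$ such that $|\widehat q_{T,\alpha}(x)-q_\alpha(x)|\le C\sum_{j\ge0}r_j(\alpha,x)$, where*
$$
r_j(\alpha,x)=\max\big\{|\widehat D_{j,z}(x)-D_{j,z}(x)|:\ z\in\mathcal Z_j,\ |z-q_\alpha(x)|\le\Gamma2^{-j}\big\}.
$$

**Proof of Theorem 1.** Put $\varepsilon=\ln n/n$. For fixed $y$, only a bounded number of the $\ell_{j,z}(y)$ are nonzero at each level. By Minkowski's inequality and Lemma 1, the square root of the left side of (5) is at most $C\sum_j(2^{-j}\varepsilon)^{\theta/2}+C/n$. This proves (5).

If $|z-q_\alpha(x)|\le\Gamma2^{-j}$, then $|\alpha-F(z\mid x)|\le C_g\Gamma2^{-j}$. For fixed $x$ and $z$, these $\alpha$ form a set of $\mu$-measure at most $C2^{-jd}$. Bounding the maximum of squares by their sum gives, for $2^j\le n$,
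$$
\mathbb E\iint r_j^2\,d\mu\,d\nu\le C2^{-jd}\sum_{z\in\mathcal Z_j}\mathbb E\|\widehat D_{j,z}-D_{j,z}\|^2\le C2^{j(1-\theta-d)}\varepsilon^\theta .
$$
Clipping gives $r_j\le2B_02^{-j\gamma}$ for all $j$. Lemma 2 and Minkowski's inequality now yield
$$
\Big(\int\mathrm{MISE}_T\,d\mu\Big)^{1/2}\le C\sum_{2^j\le n}\min\big\{2^{-j\gamma},\,2^{j(1-\theta-d)/2}\varepsilon^{\theta/2}\big\}+\frac Cn .
$$
If $d>1-\theta$, the sum is $O(\varepsilon^{\theta/2})$. If $d=1-\theta$, it is $O(\varepsilon^{\theta/2}\ln n)$. If $d<1-\theta$, split it at $2^{-j}=\varepsilon^{\theta/(2\gamma+1-\theta-d)}$. Both parts are geometric sums of order at most $\varepsilon^{\theta(d)/2}$. ∎

**Proof of Lemma 1.** Drop the indices $j,z$, and put $w=2^{-j}$. For a candidate $u=u_v$, define
$$
\zeta_i(u)=\big(W(Y_{t_i})-u(X_{t_i})\big)^2-\big(W(Y_{t_i})-D(X_{t_i})\big)^2 .
$$
Let $\mathbb E_i$ denote expectation given $\mathcal F_{t_i-\delta}$. This $\sigma$-field contains the observations at $t_1,\dots,t_{i-1}$. By (2), (C.2) and (F.1),
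$$
a_i:=\mathbb E_i\zeta_i(u)=\mathbb E_i(u-D)^2(X_{t_i})\ge c_f\|u-D\|^2,\qquad \mathbb Ea_i\le C_f\|u-D\|^2 .
$$
We have $\zeta_i=(D-u)(2W-u-D)$ and $|u|,|D|\le B_0w$. Thus (2) gives $|\zeta_i|\le B_1w$ and $\mathbb E_i\zeta_i^2\le B_1wa_i$, where $B_1$ depends only on $\gamma,\Lambda,C_g$.

Take $\kappa_0\ge12B_1$ and $s=6/(\kappa_0w)$, so that $sB_1w\le1/2$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$
\mathbb E_ie^{-s\zeta_i(u)}\le1-sa_i/2\le\exp\big(-sc_f\|u-D\|^2/2\big).
$$
At most $(2n^5)^k$ vectors have $|v|_0=k$, so $\sum_vn^{-6|v|_0}\le2$ for $n\ge4$. Successive conditioning gives
$$
\mathbb E\sum_v\exp\Big\{\frac{snc_f}2\|u_v-D\|^2-s\sum_i\zeta_i(u_v)-6|v|_0\ln n\Big\}\le2 .
$$
Keep only the term $v=\widehat v$, apply Jensen's inequality, and use the fact that $\widehat v$ minimizes (3). For every fixed $v$, we obtain
$$
\frac{c_f}2\,\mathbb E\|\widehat D-D\|^2\le C_f\|u_v-D\|^2+\frac{6|v|_0\ln n+\ln2}{sn}. \tag{8}
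$$

The function $D$ is a combination of at most $p+2$ sections, with bounded weights. By (Q.2), its coefficients $b_i=\langle D,e_i\rangle$ satisfy
$$
\sum_{i>n^2}b_i^2\le Cn^{-2\theta},\qquad \#\{i:|b_i|>\lambda\}\le C\lambda^{2\theta-2}\quad(0<\lambda\le1).
$$
Summing over dyadic ranges of $|b_i|$ gives $\sum_{|b_i|\le\lambda}b_i^2\le C\lambda^{2\theta}$.

Choose $\lambda^2=w\ln n/n$, which lies in $[n^{-2},1]$. Let $v$ keep the coefficients with $i\le n^2$ and $|b_i|>\lambda$, rounded to the grid. The squared rounding error is at most $n^{-2}$, and clipping does not increase the distance to $D$. Hence $\|u_v-D\|^2\le C\lambda^{2\theta}$ and $|v|_0\le C\lambda^{2\theta-2}$. The right side of (8) is therefore at most $C\lambda^{2\theta}$. ∎

**Proof of Lemma 2.** Fix $x$ and $\alpha$, and omit them from the notation. Put $E_j=\sum_z(\widehat D_{j,z}-D_{j,z})\ell_{j,z}$. Then $\widehat F-F=\sum_jE_j$ and $|E_j|\le C_12^{-j}$.

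Since $\widehat F$ is continuous, one of three cases occurs:

- $\widehat F(\widehat q)=\alpha$;
- $\widehat q=0$ and $\widehat F(0)\ge\alpha$;
- $\widehat q=1$ and $\widehat F(1)<\alpha$.

In each case $|F(\widehat q)-\alpha|\le|\widehat F(\widehat q)-F(\widehat q)|$. With $\Delta=|\widehat q-q|$, it follows that
$$
c_g\Delta\le\sum_j|E_j(\widehat q)|.
$$
Let $\sigma=c_g/(4C_1)$. The terms with $2^{-j}<\sigma\Delta$ sum to at most $c_g\Delta/2$, and can be absorbed on the left. For any other $j$, a node $z$ with $\ell_{j,z}(\widehat q)\ne0$ satisfies
$$
|z-q|\le2^{-j}+\Delta\le(1+1/\sigma)2^{-j}.
$$
For these $j$ we thus have $|E_j(\widehat q)|\le Cr_j$, with $\Gamma=1+1/\sigma$. ∎

We now construct the alternatives for the lower bounds. Fix $\tau>0$ with $2\tau\le\min\{1-c_g,\,C_g-1,\,1/2,\,\Lambda/2\}$, and put
$$
F_0(y,u)=y+\tau y(1-y)u .
$$
We also write $F_0$ for the conditional distribution function $F_0(y,U(x))$. Its sections lie in $H_0$. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals one on $[-1,2]$ and is supported in $(-2,3)$.

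Let $\mu$ be $d$-regular with support $K$, and choose $w_0>0$ with $K\subset[6w_0,1-6w_0]$. For $w\le w_0$, at most $Cw^{-d}$ of the intervals $[aw,(a+1)w)$, $a\in\mathbb Z$, meet $K$. Indeed, their threefold enlargements have mass at least $cw^d$ and bounded overlap. Among these integers $a$, keep a residue class $\mathcal A$ modulo $5$ such that
$$
K'=\bigcup_{a\in\mathcal A}[aw,(a+1)w)\quad\text{satisfies}\quad\mu(K')\ge1/5 .
$$

Let $O\subset[0,1)$ be a dyadic interval, and let $M\ge1/|O|$ be a power of two. Divide $O$ into dyadic intervals $I$ of length $1/M$, with left endpoints $u_I$. Let $\Psi_I$ consist of the $L$ wavelets supplied by (E.3) or (E.4), together with their negatives. For $h>0$ and an array $\omega=(\omega_{a,I})$ with $\omega_{a,I}\in\Psi_I$, define
$$
G_\omega(y\mid x)=\frac h{A\sqrt M}\sum_{a\in\mathcal A}\sum_Ib\Big(\frac{F_0(y,u_I)}w-a\Big)\omega_{a,I}(x),\qquad v_a=\frac1{A\sqrt M}\sum_I\omega_{a,I}. \tag{9}
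$$
At each $(y,x)$, at most one term of $G_\omega$ is nonzero. Also $|v_a|\le1$.

**Lemma 3.** *There is $c_0\in(0,1/2]$ with the following property. Suppose that*
$$
h\le c_0w^\gamma,\qquad Mw\ge2,\qquad AL\ln(2ML)\le h^{-2}. \tag{10}
$$
*Then:*

*(i) $F_0+G_\omega$ is a conditional distribution function satisfying (Q.1), with density at least $1/2$. This remains true if terms of (9) are deleted.*

*(ii) For every $y$, the wavelet coefficients of $G_\omega(y\mid\cdot)$ have modulus at most $h/\sqrt M$, and*
$$
[G_\omega(y\mid\cdot)]_\theta\le Cw^{1-d}h^2(M/h^2)^\theta .
$$

*(iii) If $a\in\mathcal A$ and $\alpha\in[aw,(a+1)w)$, the quantile $q_\alpha^\omega$ of $F_0+G_\omega$ satisfies*
$$
F_0\big(q^\omega_\alpha(x),U(x)\big)=\alpha-hv_a(x).
$$

**Lemma 4.** *Fix $\mu$, $O$ and $\varrho\in(0,1)$. Let $\varepsilon_n=1/n$ under (E.3), or $\varepsilon_n=\ln n/n$ under (E.4). There is $c_*>0$ such that, for all large $n$, one can choose $w,h,M,L$ satisfying (10) and the following.*

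*(a) $[G_\omega(y\mid\cdot)]_\theta\le\varrho$ for all $\omega$ and $y$.*

*(b) Let $F_\omega$ equal $F_0+G_\omega$ on $\{U\in O\}$. Elsewhere, let it be any conditional distribution function that satisfies (Q.1) and does not depend on $\omega$. Draw $\omega$ uniformly, and then draw $n$ independent pairs with covariate law $\nu$ and conditional distribution function $F_\omega$. For every $\alpha\in K'$ and every, possibly randomized, estimator $\widehat q$ of the quantile $q_\alpha^\omega$ of $F_\omega$,*
$$
\mathbb P\big(\|\widehat q-q_\alpha^\omega\|^2<c_*\varepsilon_n^{\theta(d)}\big)\le\varrho .
$$

**Proof of Theorem 2.** The path (7) on $[0,T]$ is a function of $V$ and of $n=\lceil T/\delta\rceil+1$ independent pairs. Apply Lemma 4 with $O=[0,1)$ and $\varrho=\min(R,1)/2$. The resulting processes belong to $\mathcal P_0$. Their integrated risk, averaged over $\omega$, is at least
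$$
\mu(K')(1-\varrho)\,c_*\varepsilon_n^{\theta(d)}\ge c_*\varepsilon_n^{\theta(d)}/10 .\qquad ∎
$$

**Proof of Theorem 3.** (i) Theorem 1, applied to point masses, gives $\chi\ge\theta(0)$. The estimator (4) changes only at the times $T_k=2^{k+1}\delta$, so $\chi$ is a Borel function.

Suppose that $\dim\{\chi\le\eta\}>d(\eta)$. Choose $d>d(\eta)$ smaller than both this dimension and $1-\theta$. Frostman's lemma [17, Theorem 8.8] states that a Borel set of positive $d$-dimensional Hausdorff measure carries a probability $\mu$ with $\mu(I)\le C|I|^d$ for all intervals. Take such a $\mu$ on $\{\chi\le\eta\}$, and choose $\eta<\eta'<\theta(d)$. Theorem 1 gives
$$
\int\sum_kT_k^{\eta'}\,\mathrm{MISE}_{T_k}(\alpha)\,\mu(d\alpha)<\infty .
$$
Thus $\chi\ge\eta'$ holds $\mu$-almost everywhere, which is a contradiction. The bound for $\{\chi<\theta\}$ follows by taking a countable union with $\eta\uparrow\theta$.

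(ii) Consider the point masses on $\mathcal Q$, together with one $d$-regular measure for each rational $d\in(0,1-\theta)$. List them in a sequence $(\mu_i)_{i\ge1}$, with dimensions $d_i$, in which each appears infinitely often.

Apply Lemma 4 to $\mu_i$ with
$$
O_i=[2^{-i},2^{1-i}),\qquad \varrho_i=4^{-i}\min(R,1),\qquad \varepsilon_n=1/n,
$$
and call its constant $c_i$. Choose increasing $n_i$ for which the lemma applies and $c_i\ge2/\ln n_i$. Denote the corresponding sets and perturbations by $K_i'$ and $G^{(i)}_{\omega^{(i)}}$. Put $T_i=(n_i-1)\delta$ and
$$
F_\omega=F_0+\sum_iG^{(i)}_{\omega^{(i)}} .
$$
The summands are supported on the disjoint sets $\{U\in O_i\}$, and so involve disjoint sets of wavelets. Hence (Q.1) holds, the series converges in $H$ for each $y$, and $[F_\omega(y\mid\cdot)]_\theta\le\sum_i\varrho_i\le R$. Every $\omega$ therefore defines a process in $\mathcal P_0$.

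Let $\Pi$ be the product of the uniform laws of the $\omega^{(i)}$. For $\alpha\in K_i'$, condition on all the other arrays and apply Lemma 4(b). This gives
$$
\int\mathbb P_\omega\big(\|\widehat q_{T_i,\alpha}-q_\alpha^\omega\|^2<c_in_i^{-\theta(d_i)}\big)\,\Pi(d\omega)\le4^{-i}.
$$
By Markov's inequality, the integrand is at most $1/2$ outside a set of $\Pi$-measure at most $2\cdot4^{-i}$. Outside that set,
$$
\mathrm{MISE}_{T_i}(\alpha)\ge n_i^{-\theta(d_i)}/\ln n_i. \tag{11}
$$
By the Borel–Cantelli lemma, for each fixed $\alpha$ and $\Pi$-almost every $\omega$, (11) holds for all large $i$ such that $\alpha\in K_i'$.

Fix a measure $\mu$ in the list, of dimension $d$. The levels that belong to infinitely many $K_i'$ with $\mu_i=\mu$ form a set of $\mu$-measure at least $1/5$. By Fubini's theorem, for almost every $\omega$, we have $\chi\le\theta(d)$ on a Borel set of $\mu$-measure at least $1/5$. There are countably many measures, so one $\omega$ works for all of them.

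For this $\omega$, the point masses give $\chi\le\theta(0)$ on $\mathcal Q$. A set of positive mass for a $d$-regular measure has dimension at least $d$. Letting rational $d$ increase to $d(\eta)$, and then to $1-\theta$, completes the proof. ∎

**Proof of Lemma 3.** (i) A term of (9) can be nonzero only when $F_0(y,u_I)\in[3w_0,1-3w_0]$. Since $y\le F_0(y,u)\le2y$, this forces
$$
3w_0/2\le y\le1-3w_0. \tag{12}
$$
In particular, the values at $y=0$ and $y=1$ are unchanged.

The chain rule gives $|\partial_y^kG_\omega|\le C_khw^{-k}$ for every $k$. Hence $|\partial_yG_\omega|\le Cc_0$. For $k=\lceil\gamma\rceil-1$,
$$
|\partial_y^kG_\omega(y\mid x)-\partial_y^kG_\omega(y'\mid x)|\le Chw^{-k}\min\{1,|y-y'|/w\}\le Cc_0|y-y'|^{\gamma-k}.
$$
The density of $F_0$ lies in $[1-\tau,1+\tau]$. For $\gamma>1$, its Hölder constant in (Q.1) is at most $2\tau$. It therefore suffices to choose $c_0$ with $Cc_0\le\tau$. The same bounds hold after deleting terms.

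(ii) Fix $y$ satisfying (12), since otherwise the section is zero. The map $u\mapsto F_0(y,u)$ is affine, with slope $\tau y(1-y)\ge c$. For each $a$, at most $CwM+1\le C'wM$ intervals $I$ therefore give a nonzero term. For each $I$, at most one $a$ does so.

The section thus has at most $Cw^{1-d}M$ nonzero coefficients, each of modulus at most $h/\sqrt M$. By (10), their indices are at most $M/h^2$. Both suprema in Definition 1 are then at most $Cw^{1-d}h^2(M/h^2)^\theta$.

(iii) The claim is clear if $U(x)\notin O$. Suppose that $U(x)\in I$, and let $y^*$ solve $F_0(y^*,U(x))=\alpha-hv_a(x)$. Then
$$
|F_0(y^*,u_I)-\alpha|\le h+1/M\le w .
$$
At $y^*$, the bump with index $a$ consequently equals one, and the others vanish. So $G_\omega(y^*\mid x)=hv_a(x)$, and $y^*$ is the quantile of level $\alpha$. ∎

**Proof of Lemma 4.** Write $\varepsilon=\varepsilon_n$. Take $L=1$ if $\varepsilon=1/n$, and $L=\lceil n^{\theta/2}\rceil$ otherwise. In both cases $\ln(2L)\ge\theta n\varepsilon/2$. Put
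$$
h=c_1\varepsilon^{\theta(d)/2},\qquad
w=\begin{cases}\varepsilon^{\theta(d)/(2\gamma)},&d<1-\theta,\\ w_0,&d\ge1-\theta.\end{cases}
$$
Let $M$ be the smallest power of two that is at least $Bh^2/(w\varepsilon)$. We shall first choose $B$ large, and then $c_1\le c_0$ small.

As $n\to\infty$, we have $Mw\to\infty$, $M=O(n)$ and $h^{-2}\ge\varepsilon^{-2\theta/3}$. So (10) holds for large $n$. By (1), $w^{1-d-\theta}h^2\le Cc_1^2\varepsilon^\theta$. Lemma 3(ii) then gives
$$
[G_\omega(y\mid\cdot)]_\theta\le CB^\theta c_1^2. \tag{13}
$$

For (b), let $\alpha\in[aw,(a+1)w)$ with $a\in\mathcal A$. Condition on every row of $\omega$ except $\omega_a=(\omega_{a,I})_I$. This row has $M'=M|O|$ independent entries, each uniform on $2L$ values. Distinct elements of $\Psi_I$ are at squared distance at least $2$. Since $\partial_yF_0\le2$, Lemma 3(iii) gives
$$
\|q_\alpha^\omega-q_\alpha^{\omega'}\|^2\ge\frac{h^2}{2A^2M}\,\rho(\omega_a,\omega'_a),
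$$
where $\rho$ is the Hamming distance. Let $\widehat\omega_a$ be a row whose quantile function is nearest to $\widehat q$. By the triangle inequality,
$$
\Big\{\|\widehat q-q_\alpha^\omega\|^2<\frac{|O|h^2}{32A^2}\Big\}\subset\mathcal E:=\{\rho(\widehat\omega_a,\omega_a)\le M'/4\}.
$$

Let $\mathbb P_*$ be a second joint law of the row and the data. Under it, the row is uniform, and the data are drawn independently of the row from the model with the terms of index $a$ deleted. The number of correctly recovered entries is then binomial with parameters $M'$ and $1/(2L)$. Hence
$$
\mathbb P_*(\mathcal E)\le(2L)^{-M'/8}.
$$
For $L=1$ this follows from Hoeffding's inequality. For $L\ge2$ it follows from the bound $2^{M'}(2L)^{-3M'/4}$.

For each $x$, the two conditional densities differ by at most $Ch/w$, and only on an interval of length $Cw$. Where they differ, both are at least $1/2$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence gives $\mathrm{KL}(\mathbb P,\mathbb P_*)\le Cnh^2/w$. By the data processing inequality,
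$$
\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P,\mathbb P_*)+\ln2}{\ln(1/\mathbb P_*(\mathcal E))}\le\frac{8(Cnh^2/w+\ln2)}{|O|M\ln(2L)}\le\frac{C}{B|O|}
$$
for large $n$. Here we used $M\ln(2L)\ge\theta Bnh^2/(2w)$ and $nh^2/w\to\infty$.

Choose $B$ so that the last bound is at most $\varrho$. Then choose $c_1$ so that (13) is at most $\varrho$. The lemma follows with $c_*=|O|c_1^2/(32A^2)$. ∎

**Proof of Proposition 1.** Put $\varepsilon=\ln T/T$ and $\lambda=\kappa\sqrt\varepsilon$. Use (9) with $\mu$ the point mass at $\alpha$, $O=[0,1)$, $L=1$, and
$$
w=\varepsilon^{\theta/(2\gamma+1)},\qquad h=c_1w^\gamma .
$$
Let $M=2^m$ be the smallest power of two that is at least $4h^2/\lambda^2$. Take $\omega_{a,I}=\sqrt{3M}\,\mathbf 1_I(U)\xi_{m,1}$.

Since $Mw\asymp\varepsilon^{\theta-1}\to\infty$, condition (10) holds for $c_1\le c_0$ and large $T$. Lemma 3(ii) gives $[G_\omega(y\mid\cdot)]_\theta\le Cc_1^2$. The process (7) thus belongs to $\mathcal P_0$ when $c_1$ is small. All wavelet coefficients $\beta_i(y)$ of its sections have modulus at most $\lambda/2$.

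The estimator uses only indices $i\le2T/(\ln T)^2$. Given $V$, the statistic $\widehat\beta_i(y)$ is a weighted mean of independent variables, with weights at most $\delta/T$. Its mean is $\beta_i(y)$ and its variance is at most $\delta/T$. Each weighted term is $O(T^{-1/2}/\ln T)$, because $\psi_i^2\le3i$. Bernstein's inequality gives
$$
\mathbb P\big(|\widehat\beta_i(y)-\beta_i(y)|>\lambda/4\big)\le2T^{-\kappa^2/(32\delta)+o(1)}\le T^{-5+o(1)}.
$$

Take a union bound over $i$ and over a grid in $y$ of mesh $1/\lceil T^3\rceil$. With probability $1-O(1/T)$, no grid interval contains two of the $O(T)$ responses. In that case, $\widehat\beta_i$ varies by $o(\lambda)$ on each grid interval. With probability tending to one, we therefore have $|\widehat\beta_i(y)|<\lambda$ for all the indices used and all $y$.

On this event, every estimated section lies in $H_0$, so the estimated quantile is a function of $U$ alone. By Lemma 3(iii),
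$$
F_0(q_\alpha,U)=\alpha-\sqrt3\,h\,\xi_{m,1}/A .
$$
Since $\partial_yF_0\le2$, the conditional variance of $q_\alpha$ given $U$, under $\nu$, is at least $h^2/(4A^2)$. Every function of $U$ is thus at squared distance at least $h^2/(4A^2)$ from $q_\alpha$. As $h^2=c_1^2\varepsilon^{2\gamma\theta/(2\gamma+1)}$, the proposition follows. ∎
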